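# RECTIFIABLE ARCS IN THE GRAPHS OF SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

On a Hilbert space, the graph of the subdifferential $\partial f$ of a lower semi-continuous proper convex function is a Lipschitz copy of the space, so any two of its points are joined in it by an arc of finite length. We examine how far this extends. It holds in every reflexive Banach space, for all maximal monotone relations and with an absolute bound: points at distance $r$ are joined by arcs of length less than $3r+\varepsilon$. An example shows that reflexivity cannot be weakened to the Radon–Nikodým property together with separability of the dual. Indeed, every separable space with the Radon–Nikodým property whose dual contains $\ell_1$ carries an $f$ such that the graph of $\partial f$ contains no arc of finite length.

Let $E$ be a real Banach space with dual $E^*$. For $w=(u,u^*)\in E\times E^*$ we write

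$$\|w\|=\|u\|+\|u^*\|,\qquad \pi(w)=\langle u,u^*\rangle .$$

Distances and lengths in $E\times E^*$ refer to this norm. A set $G\subseteq E\times E^*$ is *monotone* if $\pi(q-p)\ge 0$ for all $p,q\in G$, and *maximal monotone* if no larger set is monotone. The basic example is the graph of $\partial f$, where $f$ is a lower semi-continuous (l.s.c.) proper convex function. This graph consists of the pairs $(x,x^*)$ such that $x$ minimizes $f-x^*$. Its maximality is a theorem of Rockafellar [17], [18].

In Hilbert space the shape of such sets is well understood.

**THEOREM** (Moreau [14] for subdifferentials, Minty [13] in general). *If $H$ is a Hilbert space and $G\subseteq H\times H$ is maximal monotone, then $(x,x^*)\mapsto x+x^*$ is a bi-Lipschitz mapping of $G$ onto $H$.*

Rockafellar [17] noted that the domain of $\partial f$ is therefore arcwise connected, and he asked about other spaces. Veselý [21], extending work with De Bernardi [10], proved this connectedness in every Banach space. De Bernardi [9] obtained higher connectedness of the domain, graph and range under suitable hypotheses. When $E$ is reflexive, a renorming [20] even makes $(x,x^*)\mapsto Jx+x^*$ a homeomorphism of $G$ onto $E^*$, where $J$ is the duality mapping. Its inverse need not be Lipschitz, however, and these results do not bound the length of an arc in the graph.

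The Hilbert space theorem does give such a bound: one can move a point and a subgradient together, both at bounded speed. This is the property studied here.

We shall prove in §3 that, for reflexive $E$, any two points $p,q$ of a maximal monotone set are joined in it by a path of length less than

$$\|q-p\|+4\,\pi(q-p)^{1/2}+\varepsilon\ \le\ 3\|q-p\|+\varepsilon .$$

It is not hard to find finite chains of this length with arbitrarily small steps. The difficulty is to pass to a limit, since the graph need be neither locally compact nor weakly closed. The usual existence theorems for curves of descent [1], [11] rely on compactness or convexity. In §2 we prove one for closed subsets of reflexive spaces which requires neither.

The example limiting this result is constructed in §4 and §5. It applies in particular to a space of Bourgain and Delbaen [6] which has the Radon–Nikodým property and a separable dual, and in which every infinite-dimensional closed subspace has an infinite-dimensional reflexive subspace.

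**2. A descent theorem.** Throughout this section $W$ is a reflexive Banach space, $S$ is a nonempty closed subset of $W$, and $L\ge1$. We assume that to each $q\in S$ corresponds a continuous function $N_q$ on $S$ satisfying

$$(2.1)\qquad 0\le N_q(p)\le L\|p-q\|\quad\text{for all }p\in S,$$

$$(2.2)\qquad \limsup_{p'\to p,\ p'\in S\setminus\{p\}}\frac{N_q(p)-N_q(p')}{\|p-p'\|}\ge 1\quad\text{for all }p\in S\setminus\{q\}.$$

It is part of (2.2) that $p$ is not isolated. Note that $N_q$ vanishes only at $q$.

We shall use two known facts. A reflexive space has an equivalent norm which is Fréchet differentiable away from the origin [20]. On such a space, every continuous real function $\lambda$ is Fréchet superdifferentiable at a dense set of points [5]. That is, at each such point $\Phi$ there is a continuous linear functional $v$ with $\lambda(\Phi+\psi)\le\lambda(\Phi)+v(\psi)+o(\|\psi\|)$.

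We also need the ordering argument of Bishop and Phelps [3].

**LEMMA 1.** *Let $M\subseteq W$ be closed, let $N\ge0$ be continuous on $M$, and let $\gamma>0$. Let $\preceq$ be a reflexive, transitive relation on $M$ with closed graph, such that $p\preceq p'$ implies $\|p-p'\|\le\gamma(N(p)-N(p'))$. Then each $p\in M$ has a terminal successor, i.e., a successor which has no successor but itself.*

*Proof.* Put $p_0=p$. Choose a successor $p_{n+1}$ of $p_n$ at which $N$ is within $2^{-n}$ of its infimum over all successors of $p_n$. The sequence is Cauchy, and its limit $\bar p$ succeeds every $p_n$. Any successor $p'$ of $\bar p$ therefore satisfies $N(p')\ge N(\bar p)$, whence $p'=\bar p$.

Instead of constructing paths directly, we shall construct a metric. Call a metric $d$ on $S$ *admissible* if $d(p,p')\ge\|p-p'\|$ always, and if, whenever $p,q\in S$, $0\le s\le N_q(p)$ and $\gamma>1$, there is a $p'\in S$ with

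$$(2.3)\qquad N_q(p')=s,\qquad d(p,p')\le\gamma\,(N_q(p)-s).$$

Taking $s=0$, we see that every admissible metric satisfies

$$(2.4)\qquad \|p-q\|\le d(p,q)\le N_q(p)\le L\|p-q\|.$$

For $\delta>0$, let $d^\delta(p,q)$ be the infimum of $\sum d(p_j,p_{j+1})$ over the finite chains in $S$ from $p$ to $q$ with all $d(p_j,p_{j+1})\le\delta$.

**LEMMA 2.** *The norm metric is admissible. If $d$ is admissible, so is $d^\delta$.*

*Proof.* Apply Lemma 1 on the set $\{N_q\ge s\}$, with $p'\preceq p''$ meaning $\|p'-p''\|\le\gamma(N_q(p')-N_q(p''))$. By (2.2) and continuity, no point with $N_q>s$ is terminal. This gives (2.3) for the norm.

For the second assertion, divide $[s,N_q(p)]$ into intervals of length at most $\delta/\gamma$, and apply (2.3) for $d$ to each in turn. This gives (2.3) for $d^\delta$. The case $s=0$ shows that $d^\delta$ is finite, and it is clearly a metric with $d^\delta\ge d$.

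The next lemma is the main step, and the only one in this section which uses reflexivity. The points $p'$ in (2.3) depend on the metric and need not accumulate anywhere. We shall find a starting point from which they can all be steered into one small ball. The steering is of the kind used by Blackwell [4]. The choice of a nearly extremal starting point recalls Preiss's method [16] for finding derivatives.

**LEMMA 3.** *The supremum $d$ of a nonempty totally ordered family $\{d_i\}$ of admissible metrics is admissible.*

*Proof.* The supremum is a metric satisfying (2.4). Suppose it is not admissible. Then there are $p_0,q\in S$, $\gamma>1$ and $0\le s_0<N(p_0)$, where $N=N_q$, such that the function

$$U(p)=\inf\{d(p,p')\mid N(p')=s_0\}$$

satisfies $U(p_0)>\gamma(N(p_0)-s_0)$. By Lemma 2 the level set is nonempty, so $U$ is finite. It is $1$-Lipschitz with respect to $d$.

Give $Y=W\times\mathbf R$ the maximum norm. Let $\Phi_0\in Y^*$ be the last coordinate, and put $P(p)=(p,-U(p))$. For $0\le s<N(p)$, the set

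$$R_i(p,s)=\{p'\in S\mid N(p')=s,\ d_i(p,p')\le\gamma(N(p)-s)\}$$

is nonempty, and it decreases as $d_i$ increases. Define $\lambda$ on $Y^*$ by

$$(2.5)\qquad \lambda(\Phi)=\sup_{i,\,p,\,s}\ \inf_{p'\in R_i(p,s)}\Big\langle\frac{P(p')-P(p)}{N(p)-s},\ \Phi\Big\rangle .$$

The quotients here have norm at most $K=\gamma L$. Thus $\lambda$ is $K$-Lipschitz and positively homogeneous. The choice $p=p_0$, $s=s_0$ shows that $\lambda(\Phi_0)>\gamma$.

Choose $\Phi$ with $2K\|\Phi-\Phi_0\|<\lambda(\Phi_0)-\gamma$ at which $\lambda$ has a Fréchet supergradient $v\in Y^{**}=Y$. Then $\|v\|\le K$, and homogeneity gives $\lambda(\Phi)=\langle v,\Phi\rangle$. Hence

$$(2.6)\qquad \langle v,\Phi_0\rangle\ge\lambda(\Phi_0)-2K\|\Phi-\Phi_0\|>\gamma .$$

Let $|\cdot|$ be a Fréchet differentiable norm on $Y$ with $\|z\|\le|z|\le C\|z\|$. Given $\varepsilon>0$, choose $c>0$ so small that

$$(2.7)\qquad \lambda(\Phi+\psi)\le\langle v,\Phi+\psi\rangle+\varepsilon c\quad\text{whenever }\|\psi\|\le Cc .$$

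Next choose $j,p,s$ which attain the supremum defining $\lambda(\Phi)$ to within $\varepsilon c$. Put

$$T=N(p)-s,\qquad z(p')=P(p')-P(p)-(N(p)-N(p'))\,v .$$

Our choice means that

$$(2.8)\qquad \langle z(p'),\Phi\rangle\ge-\varepsilon cT\quad\text{for all }p'\in R_j(p,s).$$

We claim that for every $i$ with $d_i\ge d_j$ there is a point

$$(2.9)\qquad p_i\in R_i(p,s)\quad\text{with}\quad\|z(p_i)\|\le5\varepsilon T .$$

The function $\chi(z)=(|z|^2+\varepsilon^2T^2)^{1/2}$ is $C$-Lipschitz and everywhere Fréchet differentiable. Set

$$\Theta(p')=\langle z(p'),\Phi\rangle+c\,\chi(z(p')).$$

On $\{N\ge s\}$, let $p'\preceq p''$ mean that, with $h=N(p')-N(p'')$,

$$d_i(p',p'')\le\gamma h\qquad\text{and}\qquad\Theta(p'')-\Theta(p')\le3\varepsilon ch .$$

Lemma 1 provides a terminal successor $p_i$ of $p$.

Suppose $N(p_i)>s$, and let $\psi=c\nabla\chi(z(p_i))$. For $0<h\le N(p_i)-s$, formula (2.5) yields some $p''\in R_i(p_i,N(p_i)-h)$ with

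$$\langle P(p'')-P(p_i),\Phi+\psi\rangle\le h\,(\lambda(\Phi+\psi)+\varepsilon c).$$

By (2.7), $\langle z(p'')-z(p_i),\Phi+\psi\rangle\le2\varepsilon ch$. Also $\|z(p'')-z(p_i)\|\le2Kh$. The differentiability of $\chi$ now gives

$$\Theta(p'')-\Theta(p_i)\le2\varepsilon ch+o(h).$$

For small $h$, then, $p''$ is a successor of $p_i$ different from $p_i$, which is impossible.

Thus $N(p_i)=s$, and $p_i\in R_i(p,s)\subseteq R_j(p,s)$. Moreover $\Theta(p_i)\le\Theta(p)+3\varepsilon cT=4\varepsilon cT$. Together with (2.8), this proves (2.9).

It follows from (2.9) that $\|p_i-p_j\|\le10\varepsilon T$. Therefore

$$d_i(p,p_j)\le d_i(p,p_i)+L\|p_i-p_j\|\le(\gamma+10L\varepsilon)T .$$

Taking the supremum over $i$, we get the same bound for $d(p,p_j)$. On the other hand,

$$d(p,p_j)\ge U(p)-U(p_j)=\langle Tv+z(p_j),\Phi_0\rangle\ge(\langle v,\Phi_0\rangle-5\varepsilon)T .$$

Since $\varepsilon$ was arbitrary, this contradicts (2.6).

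**THEOREM 1.** *Let $S$ be a closed subset of a reflexive Banach space, carrying continuous functions $N_q$, $q\in S$, which satisfy (2.1) and (2.2). Then, for all $p,q\in S$ and $\varepsilon>0$, there is a path in $S$ from $p$ to $q$ of length less than $N_q(p)+\varepsilon$.*

*Proof.* By Lemmas 2 and 3 and Zorn's lemma, there is a maximal admissible metric $d$. Maximality forces $d^\delta=d$ for every $\delta>0$. Hence any two points have approximate midpoints for $d$, to any accuracy. By (2.4), $(S,d)$ is complete.

A complete metric space with approximate midpoints is a length space [8, Theorem 2.4.16]. Thus $p$ and $q$ are joined by a path of $d$-length less than $d(p,q)+\varepsilon$. The conclusion follows from (2.4).

**3. Reflexive spaces.** We shall use the following form of Minty's theorem, which holds for any norm (see [19, §10]). If $E$ is reflexive and $G\subseteq E\times E^*$ is maximal monotone, then for each $w_0\in E\times E^*$ there are $e=(v,v^*)$ and $a\ge0$ with

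$$(3.1)\qquad w_0+e\in G,\qquad\|v\|=\|v^*\|=a,\qquad\pi(e)=-a^2 .$$

**THEOREM 2.** *Let $E$ be a reflexive Banach space, and let $G\subseteq E\times E^*$ be maximal monotone, for instance the graph of the subdifferential of a l.s.c. proper convex function. For all $p,q\in G$ and $\varepsilon>0$, there is a path in $G$ from $p$ to $q$ of length less than*

$$\|q-p\|+4\,\pi(q-p)^{1/2}+\varepsilon\ \le\ 3\|q-p\|+\varepsilon .$$

*Proof.* The set $G$ is norm closed in the reflexive space $E\times E^*$. Put

$$N_q(p)=\|q-p\|+4\,\pi(q-p)^{1/2}.$$

Since $\pi(w)\le\|w\|^2/4$, condition (2.1) holds with $L=3$. It remains to verify (2.2).

Let $w=q-p\neq0$ and $0<\tau<1$. Apply (3.1) to $w_0=p+\tau w$, and put $p'=p+\tau w+e\in G$. As $\pi$ is a quadratic form,

$$\frac{\pi(p'-p)}{\tau}+\frac{\pi(q-p')}{1-\tau}=\pi(w)-\frac{a^2}{\tau(1-\tau)} .$$

Both terms on the left are nonnegative. Hence

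$$(3.2)\qquad \frac{\pi(q-p')}{1-\tau}+\frac{a^2}{\tau}\le\pi(w),$$

and the Cauchy–Schwarz inequality gives $\pi(q-p')^{1/2}+a\le\pi(w)^{1/2}$. Since $\|e\|=2a$, we also have

$$\|p'-p\|+\|q-p'\|\le\|w\|+4a .$$

Combining these inequalities, we obtain

$$\|p'-p\|+N_q(p')\le N_q(p).$$

By (3.2), $a\to0$ and $p'\to p$ as $\tau\downarrow0$. Finally $p'\ne p$. Otherwise $e=-\tau w$, so that $-a^2=\tau^2\pi(w)\ge0$, which forces $e=0$ and $w=0$. Thus (2.2) holds, and Theorem 1 applies.

A path with distinct endpoints contains an arc which has the same endpoints and no greater length. The excess length can also be distributed between the two components.

**COROLLARY 1.** *Let $E$ and $G$ be as in Theorem 2, let $p,q\in G$, and write $q-p=(u,u^*)$. If $\alpha,\beta>0$ and $\alpha\beta>16\langle u,u^*\rangle$, there is a path in $G$ from $p$ to $q$ whose components have lengths at most $\|u\|+\alpha$ and $\|u^*\|+\beta$.*

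*Proof.* Multiply the norm of $E$ by $\mu=(\beta/\alpha)^{1/2}$ and apply Theorem 2. In the original norms, the lengths $l$ and $l^*$ of the components then satisfy

$$\mu(l-\|u\|)+\mu^{-1}(l^*-\|u^*\|)\le(\alpha\beta)^{1/2},$$

provided $\varepsilon$ is small. Both terms on the left are nonnegative, and the result follows.

In particular, let $f$ be a continuous, Gateaux differentiable convex function on a reflexive space. Then any two points are joined by a path of almost minimal length along which $\nabla f$ is norm continuous and of bounded variation.

**4. Corrugated convex functions.** We now prepare the example. Its source is the classical fact that a Lipschitz path in $c_0$, such as $s\mapsto(k^{-1}\sin ks)_k$, can be nowhere differentiable. Such a path is not the image, under a bounded linear mapping, of a rectifiable path in a space with the Radon–Nikodým property (see [2, Chapter 5]). We shall force oscillations of this kind by adding successively finer corrugations, in the manner of Nash [15], to a quadratic function.

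Let $X=\mathbf R\times c_0$, with the maximum norm and with points $z=(t,u)$. Given a number $Z$ and a differentiable function $h$ on $X$, we write

$$(4.1)\qquad t^*=2Zt+\frac{\partial h}{\partial t},\qquad u_k^*=\frac{u_k}{k}+\frac{\partial h}{\partial u_k},$$

and we let $D$ be the set of $z$ for which $u^*\in\ell_1$. The symbol $\Delta$ denotes the difference of the values of a quantity at two points.

**LEMMA 4.** *Let $Z\ge2$ and $0<\eta\le1$. There is a Fréchet differentiable function $h$ on $X$, with $|h|\le\eta$ and $\|\nabla h\|\le\eta$, which has the following properties.*

(a) *The function $g(z)=Zt^2+\sum_k u_k^2/(2k)+h(z)$, with values in $(-\infty,+\infty]$, is convex.*

(b) *For any two points of $D$,*
$$|\Delta t^*|\le4Z|\Delta t|+2\|\Delta u^*\|_1+\|\Delta z\| .$$

(c) *Let $z:[0,1]\to D$ be a path along which both $z$ and $u^*$ are $1$-Lipschitz. If $u_k'(s)\to0$ as $k\to\infty$ for almost every $s$, then $|t(1)-t(0)|\le6/Z$.*

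*Proof.* Put $\delta_k=\eta\,2^{-k}/(4k)$, so that $\sum\delta_k\le1/4$. Starting from $m_0=0$, and with numbers $\varepsilon_k>0$ to be chosen in turn, define

$$A_k=\frac{1-m_{k-1}^2}{2},\qquad \alpha_k=\frac{t+u_k}{\varepsilon_k},\qquad \theta_k=A_k\cos\alpha_k,$$

$$\beta_k=\frac{\theta_k}{1+\theta_k},\qquad m_k=m_{k-1}+\frac{\beta_k}{kZ}.$$

If $|m_{k-1}|\le1$, then $|\theta_k|\le1/2$ and

$$|\beta_k|\le1-m_{k-1}^2\le2(1-|m_{k-1}|).$$

By induction, $|m_k|\le1$ and $|\beta_k|\le1$ for all $k$. Each $m_k$ is a smooth function of $t,u_1,\dots,u_k$ with bounded derivatives of every order. Next set

$$h_k=-\frac{\varepsilon_k^2}{k}A_k\cos\alpha_k,\qquad b_k=\frac{\varepsilon_k}{k}A_k\sin\alpha_k,$$

$$r_k=-\frac{\varepsilon_k^2}{k}\cos\alpha_k\,\nabla A_k,\qquad y_k=\frac{u_k}{k}+b_k .$$

Then $\nabla h_k=b_k\nabla(t+u_k)+r_k$.

The mapping $(t,u_1,\dots,u_k)\mapsto(t,y_1,\dots,y_k)$ is triangular and has bounded derivatives, and $\partial y_j/\partial u_j=(1+\theta_j)/j\ge1/(2j)$. It is therefore a diffeomorphism with Lipschitz inverse. Let $\Lambda_k$ be a Lipschitz constant for $m_{k-1}$ both in the variables $(t,u_1,\dots,u_{k-1})$ and in the variables $(t,y_1,\dots,y_{k-1})$, with maximum norms. It is then also a Lipschitz constant for $A_k$.

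Neither $A_k$ nor $\Lambda_k$ depends on $\varepsilon_k$. We may thus take $\varepsilon_k$ so small that

$$(4.2)\qquad \varepsilon_k(2+\Lambda_k)\le\frac{\delta_k}{4},\qquad |h_k|\le\delta_k,\qquad\|\nabla h_k\|\le\delta_k,\qquad \sup\|r_k\|+\operatorname{Lip}r_k\le\frac{\delta_k}{2}.$$

Let $h=\sum h_k$ and $r=\sum r_k$. The bounds on $h$ and $\nabla h$ are clear, and $r:X\to X^*$ has Lipschitz constant at most $1/8$. By (4.1),

$$(4.3)\qquad (t^*,u^*)=\Big(2Zt+\sum_k b_k,\ y\Big)+r .$$

To prove (a), consider the partial sum

$$g_n=Zt^2+\sum_{k\le n}\Big(\frac{u_k^2}{2k}+h_k\Big).$$

By (4.2), the second derivative of $h_k$ in a direction $(\tau,\xi)$ differs from $\theta_k(\tau+\xi_k)^2/k$ by at most $\delta_k\max(\tau^2,\xi_1^2,\dots,\xi_k^2)$. Apart from these errors, the second derivative of $g_n$ is

$$B=2Z\tau^2+\sum_{k\le n}\frac{\xi_k^2+\theta_k(\tau+\xi_k)^2}{k}=(2+m_n)Z\tau^2+\sum_{k\le n}\frac{1+\theta_k}{k}(\xi_k+\beta_k\tau)^2 .$$

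Thus $B\ge\tau^2+\sum_{k\le n}(\xi_k+\beta_k\tau)^2/(2k)$, which implies $\max(\tau^2,\xi_1^2,\dots,\xi_k^2)\le4kB$ for $k\le n$. The errors total at most $\sum4k\delta_kB\le B$. Hence each $g_n$ is convex, and so is the pointwise limit $g$.

For (b) and (c), observe that along any Lipschitz path we have almost everywhere

$$(4.4)\qquad b_k'=\frac{\theta_k}{k}(t'+u_k')+e_k,\qquad\text{where } e_k=\frac{\varepsilon_k}{k}A_k'\sin\alpha_k .$$

Consequently $y_k'+t'/k=(1+\theta_k)(t'+u_k')/k+e_k$. Multiplying this by $\beta_k$ and comparing with (4.4), we get

$$(4.5)\qquad b_k'=Z(m_k-m_{k-1})\,t'+\beta_ky_k'+(1-\beta_k)e_k .$$

Given two points of $D$, join their first $n+1$ coordinates by the path along which $(t,y_1,\dots,y_n)$ is affine. On this path $|e_k|\le\delta_k(|\Delta t|+\|\Delta y\|_1)/4$. Sum (4.5) over $k\le n$, integrate, and let $n\to\infty$. The result is

$$\Big|\Delta\sum_k b_k\Big|\le\Big(Z+\frac18\Big)|\Delta t|+\frac98\|\Delta y\|_1 .$$

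By (4.3), $\|\Delta y\|_1\le\|\Delta u^*\|_1+\|\Delta z\|/8$. Property (b) now follows from the first component of (4.3).

Now take a path as in (c). All integrals below are over $[0,1]$. Here $|e_k|\le\delta_k/4$. By (4.3), $y$ is $2$-Lipschitz into $\ell_1$, so that

$$(4.6)\qquad \sum_k\int|y_k'|\le2 .$$

We shall estimate separately the two terms of

$$(4.7)\qquad t(1)-t(0)=\int m_{k-1}^2\,t'+2\int A_k\,t' .$$

By (4.5),

$$Z(m_k^2-m_{k-1}^2)\,t'=2m_{k-1}\big[b_k'-\beta_ky_k'-(1-\beta_k)e_k\big]+\frac{\beta_k^2\,t'}{k^2Z}.$$

Integration by parts gives $|\int m_{k-1}b_k'|\le\varepsilon_k(2+\Lambda_k)\le\delta_k/4$. Summing over $k$ and using (4.6), we find for every $n$

$$(4.8)\qquad Z\,\Big|\int m_n^2\,t'\Big|\le\sum_k\Big(2\delta_k+2\int|y_k'|+\frac1{2k^2}\Big)\le6 .$$

For the second term, (4.4) gives $\theta_k(t'+u_k')=ky_k'-u_k'-ke_k$. Multiplication by $2\cos\alpha_k$ turns this into

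$$A_kt'=2\cos\alpha_k\,(ky_k'-u_k'-ke_k)-A_ku_k'-\frac{\varepsilon_k}{2}A_k(\sin2\alpha_k)' .$$

Integrating the last term by parts, we obtain

$$\Big|\int A_kt'\Big|\le2k\int|y_k'|+3\int|u_k'|+k\delta_k .$$

Now $\int|u_k'|\to0$ by dominated convergence, and $k\delta_k\to0$. Since $\sum1/k$ diverges, (4.6) implies $\liminf k\int|y_k'|=0$. Hence $\int A_kt'\to0$ along a subsequence. With (4.7) and (4.8), this proves (c).

**5. Graphs without rectifiable arcs.** A Banach space has the *Radon–Nikodým property* if and only if every Lipschitz path in it is differentiable almost everywhere [2, Chapter 5]. We shall also use a theorem of Johnson and Rosenthal [12]: if $E$ is separable and $E^*$ has a subspace isomorphic to $\ell_1$, then there is a bounded linear mapping of $E$ onto $c_0$.

**THEOREM 3.** *Let $E$ be a separable Banach space with the Radon–Nikodým property, and suppose $E^*$ has a subspace isomorphic to $\ell_1$. Then there is a l.s.c. proper convex function $f$ on $E$ such that $\partial f$ has dense domain and every rectifiable path in the graph of $\partial f$ is constant.*

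*Proof.* Let $Q$ map $E$ onto $c_0$, with $\|Q\|\le1$. There is a $\kappa\in(0,1]$ such that $\|Q^*y\|\ge\kappa\|y\|_1$ for all $y\in\ell_1$. Divide the coordinates into infinitely many infinite sets, and write accordingly $Qx=(Q_lx)_{l\ge1}$ with $Q_lx\in c_0$.

Choose a sequence $\psi_l\in E^*$, with $\|\psi_l\|\le\kappa$, which separates the points of $E$ and repeats each of its terms infinitely often. Put

$$T_lx=(4^{-l}\langle x,\psi_l\rangle,\ Q_lx)\in X,$$

so that $\|T_l\|\le1$. Let $g^{(l)}$ and $h^{(l)}$ be the functions given by Lemma 4 for $Z=8^l$ and $\eta=2^{-l}$. Define

$$f(x)=\sum_l g^{(l)}(T_lx)=F(Qx)+H(x),$$

where

$$F(u)=\sum_{l,k}\frac{u_{l,k}^2}{2k},\qquad H(x)=\sum_l\big[2^{-l}\langle x,\psi_l\rangle^2+h^{(l)}(T_lx)\big].$$

The function $F$ is l.s.c. and convex on $c_0$, and $H$ is Fréchet differentiable on $E$. Hence $f$ is l.s.c., and it is convex by (a). It is finite on the dense set where $Qx$ has finite support. By [7], $\partial f$ has dense domain.

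Comparison of directional derivatives shows that

$$\partial f(x)=\nabla H(x)+\partial(F\circ Q)(x).$$

A subgradient of $F\circ Q$ at $x$ vanishes on the kernel of $Q$. It therefore equals $Q^*w$ for a subgradient $w\in\ell_1$ of $F$ at $u=Qx$, and necessarily $w_{l,k}=u_{l,k}/k$. Thus $\partial f(x)$ has at most one element, namely

$$(5.1)\qquad x^*=\sum_l4^{-l}\,t_l^*\,\psi_l+Q^*u^* .$$

Here $t_l^*$ and the $l$-th block of $u^*\in\ell_1$ are the quantities (4.1) for $h^{(l)}$ at $T_lx$.

For two points of the graph, (5.1) and (b) give

$$\kappa\|\Delta u^*\|_1\le\|\Delta x^*\|+\kappa\sum_l4^{-l}\big(4\cdot2^l\|\Delta x\|+2\|\Delta u^*\|_1+\|\Delta x\|\big).$$

Since $\sum4^{-l}=1/3$, it follows that

$$(5.2)\qquad \|\Delta u^*\|_1\le\frac3\kappa\|\Delta x^*\|+13\|\Delta x\| .$$

Suppose the graph contains a nonconstant rectifiable path. Its first component is nonconstant, because $\partial f$ is at most single-valued. Pass to a short subpath and parametrize it proportionally to length on $[0,1]$. By (5.2), we can arrange that $x(0)\ne x(1)$ and that $x$ and $u^*$ are both $1$-Lipschitz.

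By the Radon–Nikodým property, $x'(s)$ exists almost everywhere, and then $(Q_lx)'(s)=Q_lx'(s)$ belongs to $c_0$. Thus (c) applies to the path $T_lx$, and it yields

$$|\langle x(1)-x(0),\psi_l\rangle|\le6\cdot2^{-l}\quad\text{for every } l .$$

Each $\psi_l$ recurs infinitely often, so all of them vanish at $x(1)-x(0)$. Hence $x(0)=x(1)$, and this contradiction proves the theorem.

**COROLLARY 2.** *There is a Banach space $E$ with separable dual and with the Radon–Nikodým property, containing neither $\ell_1$ nor $c_0$, and a l.s.c. proper convex function $f$ on $E$, such that the graph of $\partial f$ contains no rectifiable arc.*

*Proof.* Bourgain and Delbaen [6] constructed a space with the Radon–Nikodým property whose dual is isomorphic to $\ell_1$, and each of whose infinite-dimensional closed subspaces contains an infinite-dimensional reflexive subspace. Theorem 3 applies to it.

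**REMARK.** Theorems 2 and 3 do not classify all Banach spaces. We do not know whether every subdifferential graph over $c_0$, or over James's quasi-reflexive space, is connected by rectifiable arcs. Nor do we know whether the constant $3$ in Theorem 2 can be lowered.
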